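\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[Lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal detection of relevant deviations from white noise in non-stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to decide whether the local autocovariances of a non-stationary time series exceed a threshold $\Delta$ in absolute value at some lag and some time. Bastian (2024) gave a consistent bootstrap test of asymptotic level at most $\alpha$. It requires more than sixteen moments, smooth autocovariances, a variance lower bound and a restricted number of lags. We construct a self-normalized multiscale bootstrap test that needs only $4+\delta$ moments and no truncation lag. It keeps its level uniformly, without smoothness or a variance lower bound, and it has exact asymptotic size at non-degenerate flat boundary points.

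The test detects extended deviations at the rate $n^{-1/2}$, and it detects local peaks of unknown order $s$ at the minimax rate with the exact minimax constant. If the $\beta$-mixing coefficients decay like $k^{-b}$, this constant is attainable for every $s>1/(2b)$. For $s<1/(2b)$ no test attains even the corresponding rate, and the minimax exponent becomes $sb/(b+1)$.
\end{abstract}

\section{Introduction}

Checking for serial correlation is a basic step in fitting and validating time series models. For stationary data one can aggregate sample autocovariances by a sum of squares \cite{BP} or by a maximum \cite{XW}. For non-stationary data the autocovariance $\gamma(h,t)$ depends on the lag $h$ and on rescaled time $t\in[0,1]$. Confidence bands and portmanteau tests in this setting are given in \cite{CLZ,BDW}.

Residuals and asset returns are rarely exactly uncorrelated, and it is often more useful to ask whether their correlation is too large to ignore. For this reason Bastian \cite{B24} considered the relevant hypotheses
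\begin{equation}\label{hyp}
H_0(\Delta):d_\infty\le\Delta\quad\text{vs}\quad H_1(\Delta):d_\infty>\Delta,
\qquad d_\infty=\sup_{h\ge1,\ t\in[0,1]}|\gamma(h,t)|.
\end{equation}
The main result of that paper (Theorem 2.4) states that a bootstrap test based on local linear estimators has asymptotic level at most $\alpha$ and is consistent against fixed alternatives. It assumes more than sixteen moments, a mixing condition that implies $\beta(k)\lesssim k^{-8}$, Lipschitz second derivatives of $\gamma(h,\cdot)$ and a variance lower bound. It allows $o(n^{3/5})$ lags and block lengths between $n^{0.325}$ and $n^{1/3}$. It does not say whether the level is ever attained, or how small a deviation can be detected.

Later work on relevant hypotheses in the supremum norm concerns means. The closest is that of Bastian and Dette \cite{BD}. They replace the kernel statistic of \cite{BDH} by a multiscale statistic and obtain exact size and power against $n^{-1/2}$-alternatives, for a single mean function with stationary errors that admit a strong approximation. Heinrichs \cite{H} allows a time-varying long-run variance at a single bandwidth, and \cite{B26} treats a single break in a functional time series. K\"ohne and Mies \cite{KM} calibrate multiscale statistics for light-tailed non-stationary errors. These results do not cover \eqref{hyp}. The lagged products $X_jX_{j+h}$ form a growing family of non-stationary series, they may have barely two moments, and their range of dependence increases with $h$.

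\medskip\noindent\textbf{Our Contributions:}
We replace the test of \cite{B24} by a new one and strengthen its Theorem 2.4 in three ways.
\begin{enumerate}
\item Level and consistency hold with $q>4$ moments and $\beta(k)\lesssim k^{-b}$, $b>q/(q-4)$. The level is uniform over models and thresholds, and needs neither smoothness nor a variance lower bound. The size is exactly $\alpha$ in the limit at non-degenerate flat boundary points (Theorem \ref{main}).
\item We find the minimax detection boundary for local peaks, including its constant, and the test attains it adaptively. We also find the order of the peak below which dependence changes the minimax exponent (Theorems \ref{upper} and \ref{lower}).
\item If a H\"older ball containing the autocovariances is known, a simple addition to the test attains the minimax rate over that ball (Theorem \ref{smooth}).
\end{enumerate}

Several ingredients are borrowed. Additive scale penalties and our kernels come from D\"umbgen and Spokoiny \cite{DS}, and the form of the constant is known from the Gaussian white noise model \cite{LT,DS}. Union bounds over sparse grids are used in \cite{WP}. Studentization and the selection of binding constraints are standard for moment inequalities \cite{AS,AC,Ch,CCK}, and self-normalized block sums were studied in \cite{CSWX}. Our main tool is a self-normalized tail bound for summands with arbitrary non-positive means. It disposes of all but $n^{o(1)}$ local statistics, and an elementary Gaussian comparison handles the rest.

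\medskip\noindent\textbf{Additional Notations.}
We write $x_n\lesssim y_n$ if $x_n\le Cy_n$ with $C$ independent of $n$, and $x_n\simeq y_n$ if the converse also holds. The constants $c,C>0$ may change between occurrences. ``With high probability'' means with probability $1-o(1)$. Conditional probability given the data is denoted by $\p^*$.

\section{Univariate Time Series}

Let $X_1,\dots,X_n$ be real random variables with mean zero, as in \cite{B24}. Their law, the function $\gamma$ and the threshold $\Delta\ge0$ may depend on $n$, with $\Delta=O(1)$. Since our statements hold along arbitrary sequences of this kind, they are uniform.

\subsection{Assumptions}

Let $\mathcal F_i^j=\sigma(X_i,\dots,X_j)$. Let $\beta(k)$ be the maximum over $j$ of the total variation distance between the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ and the product of their laws. The constants $A,q,b$ below do not depend on $n$.
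\begin{enumerate}
\item[\bf(M)] $\max_j\E|X_j|^q\le A$ for some $q>4$.
\item[\bf(D)] $\beta(k)\le Ak^{-b}$ for all $k\ge1$ and some $b>q/(q-4)$.
\item[\bf(L)] $d_\infty\le A$, and $|\E X_jX_{j+h}-\gamma(h,j/n)|\le e_n$ for all $j,h\ge1$ with $j+h\le n$, where $e_n\to0$ is known.
\end{enumerate}

\begin{remark}
(1) For polynomial mixing rates, (M) and (D) are the classical conditions for a central limit theorem for a single sample autocovariance. The assumptions of \cite{B24} imply them with $q=16$ and $b=8$.

(2) In \cite{B24} the error in (L) is $O(d_n/n)$, where $d_n$ is the number of lags, so one can take $e_n=d_n\log n/n$. If that bound is assumed only for $h\le d_n$, one restricts the test to these lags, which does not affect the proofs of level and consistency. If $\gamma$ denotes the exact covariances, then $e_n=0$. For locally stationary models with error $O(\min\{h/n,h^{-b(1-2/q)}\})$ one can take $e_n=(\sqrt n\log n)^{-1}$, because $b(1-2/q)>1$.
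\end{remark}

\subsection{A bootstrap based on self-normalized block sums}

Fix $\theta$ with $1/(b+1)<\theta<1/2$ and put
\[
l=\lfloor n^\theta\rfloor,\qquad r=\lfloor l/\log n\rfloor,\qquad
\eta=1/\log n,\qquad M_n=e^{\sqrt{\log n}}.
\]
Let $I_k=\{(k-1)l+1,\dots,kl-2r\}$. For a lag $h$, a sign $\varsigma\in\{\pm1\}$ and $k\ge1$ with $kl+h\le n$, define
\[
U_k(h,\varsigma)=l^{-1/2}\sum_{j\in I_k}(\varsigma X_jX_{j+h}-\Delta-e_n).
\]
Under $H_0(\Delta)$ all these variables have non-positive means.

We average them with the kernels $\psi_s(x)=(1-|x|^s)_+$. An \emph{index} is a tuple $a=(h,\varsigma,D,i,R,u)$ of integers with $h,R\ge1$, $\varsigma=\pm1$, $D\in\{1,2,4,8,\dots\}$, $0\le i\le D$ and $1\le u\le R^2$. Its weight function and its complexity are
\[
w_a(t)=\psi_{u/R}\big((Dt-i)/R\big),\qquad N_a=hDR^3.
\]
Thus $w_a$ has centre $i/D$, bandwidth $R/D$ and shape parameter $u/R$. With sums running over all $k\ge1$ with $kl+h\le n$, let $W_a=\sum_kw_a(kl/n)^2$ and
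\[
Y_{ak}=\frac{w_a(kl/n)}{\sqrt{W_a}}U_k(h,\varsigma),\quad
S_a=\sum_kY_{ak},\quad V_a^2=\eta^2+\sum_kY_{ak}^2,\quad Z_a=\frac{S_a}{V_a}.
\]
We use the indices in $\mathcal A_n=\{a:W_a\ge M_n,\ N_a\le n^2\}$, which involve all lags up to $n-o(n)$. Call $a$ \emph{short} if $h\le r$ and \emph{long} otherwise. The penalty $\lambda_a$ equals
\[
\lambda_a^0=\sqrt{2\log N_a}+(\log N_a)^{1/4}
\]
for short indices, and $6\sqrt{\log n}$ for long ones. The test statistic is
\[
\hat T_{n,\Delta}=\max_{a\in\mathcal A_n}(Z_a-\lambda_a).
\]

Let $\nu_1,\nu_2,\dots$ be independent standard normal variables, independent of the data. With the estimated extremal set $\hat{\mathcal E}=\{a\in\mathcal A_n:Z_a\ge-\log n\}$ define
\[
Z_a^*=V_a^{-1}\sum_k\nu_kY_{ak},\qquad
T_n^*=\max\Big\{-\log\log n,\ \max_{a\in\hat{\mathcal E}}(Z_a^*-\lambda_a)\Big\}.
\]
For $\alpha\in(0,1)$ let $\hat c_{1-\alpha}=\min\{x:\p^*(T_n^*>x)\le\alpha\}$. We reject $H_0(\Delta)$ on the event
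\begin{equation}\label{test}
\mathcal R_n=\{\hat T_{n,\Delta}>\hat c_{1-\alpha}+\eta\}.
\end{equation}

\begin{theorem}\label{main}
Assume (M), (D) and (L).
\begin{enumerate}
\item[(i)] If $d_\infty\le\Delta$ for all $n$, then $\limsup_n\p(\mathcal R_n)\le\alpha$.
\item[(ii)] Let $\gamma$ and $\Delta=d_\infty$ be fixed, let every $\gamma(h,\cdot)$ be continuous, and let $|\gamma(h,\cdot)|=\Delta$ on an interval of positive length for some $h$. If $e_n=o(n^{-1/2})$ and $\liminf_n\min_k\Var U_k(h,1)>0$ for every fixed $h$, then $\p(\mathcal R_n)\to\alpha$.
\item[(iii)] If, for fixed $h$ and $\varsigma$ and a fixed interval $I\subset[0,1]$ of positive length,
\[
\sqrt n\Big(\inf_{t\in I}\varsigma\gamma(h,t)-\Delta-2e_n\Big)\to\infty,
\]
then $\p(\mathcal R_n)\to1$. In particular, the test is consistent against every fixed alternative with continuous functions $\gamma(h,\cdot)$.
\end{enumerate}
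\end{theorem}

\begin{remark}
(1) Let $\hat\Delta_\alpha$ be the infimum of the thresholds that are not rejected. If $\hat\Delta_\alpha>d_\infty$, then $H_0(d_\infty)$ was rejected. By (i), $\hat\Delta_\alpha$ is therefore a uniformly valid asymptotic lower confidence bound for $d_\infty$, also when $d_\infty$ is zero or tends to zero.

(2) Under the assumptions of \cite{B24}, every $\theta\in(1/9,1/2)$ is allowed. We do not claim exact size when the supremum is attained only at isolated points. The logarithmic tuning sequences were chosen to keep the proofs simple, and we have not studied finite sample behaviour.
\end{remark}

\section{Local Power Properties}

\subsection{The exact detection boundary}

Let $s,L,\sigma>0$. A sequence of models has a \emph{peak of type $(s,L,\sigma)$ and height $\varepsilon_n$} if there are lags $h=n^{o(1)}$, signs $\varsigma$ and points $t_n\in[2\eta,1-2\eta]$ with two properties. First, $f=\varsigma\gamma(h,\cdot)$ satisfies
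\begin{equation}\label{peak}
f(t_n)\ge\Delta+\varepsilon_n,\qquad
|f(t)-f(t_n)|\le L|t-t_n|^s\quad\text{for }|t-t_n|\le\eta.
\end{equation}
Second, $\Var(\sum_{j\in I}X_jX_{j+h})\le(\sigma^2+o(1))|I|$ uniformly over integer intervals $I\subset\{j:|j/n-t_n|\le\eta\}$ with $|I|\ge\log n$.

So $s$ describes the flatness of the peak and $\sigma^2$ bounds the local long-run variance. The condition on $h$ is mild: since $|\E X_jX_{j+h}|\lesssim\beta(h)^{1-2/q}$, covariances above a fixed $\Delta>0$ occur only at bounded lags. Define
\[
\varepsilon_n^*=L^{1/(2s+1)}\Big(\frac{(s+1)\sigma^2\log n}{2s^2n}\Big)^{s/(2s+1)}.
\]

\begin{theorem}\label{upper}
Assume (M), (D) and (L) with $e_n=o(n^{-1/2})$. Let $\delta>0$ and $0<\vartheta<1-\theta$. If there is a peak of type $(s,L,\sigma)$ and height $(1+\delta)\max\{\varepsilon_n^*,n^{-s\vartheta}\}$, then $\p(\mathcal R_n)\to1$. In particular, the height $(1+\delta)\varepsilon_n^*$ suffices whenever $\theta<2s/(2s+1)$.
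\end{theorem}

\begin{theorem}\label{lower}
Fix $\Delta,s,L,\sigma>0$, $\delta\in(0,1)$, $q$ and $b$. Let $\phi_n$ be possibly randomized tests with $\limsup_n\E\phi_n\le\alpha$ along every sequence of null models satisfying (M), (D) and (L) with $e_n=0$ and some $A$. For each of the following descriptions there is a sequence of models which fits it, satisfies the same three assumptions, and has $\limsup_n\E\phi_n\le\alpha$:
\begin{enumerate}
\item[(i)] $\gamma(1,\cdot)\equiv\Delta+\varepsilon_n$, for any given positive $\varepsilon_n=o(n^{-1/2})$;
\item[(ii)] there is a peak of type $(s,L,\sigma)$ and height $(1-\delta)\varepsilon_n^*$;
\item[(iii)] there is a peak of type $(s,L,\sigma)$ and any given height $\varepsilon_n=o(n^{-sb/(b+1)})$.
\end{enumerate}
\end{theorem}

Part (i) shows that the rate in Theorem \ref{main}(iii) is optimal. An admissible $\theta<2s/(2s+1)$ exists exactly when $s>1/(2b)$. In this range $\varepsilon_n^*$ is the exact detection boundary. One test attains it simultaneously for all $L,\sigma$ and all $s>\theta/(2-2\theta)$, a range that always contains $[1/2,\infty)$.

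For $s<1/(2b)$, the height $n^{-sb/(b+1)}$ is polynomially larger than $\varepsilon_n^*$. Since $\vartheta$ can be taken arbitrarily close to $b/(b+1)$ by the choice of $\theta$, the minimax exponent for every $s>0$ is
\[
\min\Big\{\frac{s}{2s+1},\ \frac{sb}{b+1}\Big\}.
\]
It does not depend on the number of moments. For $s\le1/(2b)$ we determine only this exponent.

\subsection{Smooth autocovariances}

Put $J=\lceil s\rceil$, and let $\mathcal C(s,L)$ consist of the functions with $|f^{(J-1)}(t)-f^{(J-1)}(t')|\le L|t-t'|^{s-J+1}$. For $s\le2$, such a function satisfies the second condition in \eqref{peak} at every interior maximum. For $s>2$ the maximum is typically quadratic, and we use signed weights to exploit the additional smoothness. Assumption (K2) of \cite{B24} corresponds to $s=3$.

Let $s\ge1$ and $L$ be known, and put
\[
\rho_n=(\log n/n)^{s/(2s+1)},\qquad K=\lceil n\rho_n^{1/s}/l\rceil,\qquad
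\mathcal K=\N\cap(K-K/J,K].
\]
For $h\le r$, $\varsigma=\pm1$, $1\le k_0\le(n-h)/l$ and $k\in\mathcal K$ define
\[
\tilde U_k=\sum_{i=1}^J(-1)^{i-1}\binom Ji U_{k_0\pm ik}(h,\varsigma)-2L\sqrt l\rho_n,
\]
with the plus sign if $k_0l\le n/2$ and the minus sign otherwise. Let $\tilde{\mathcal R}_n$ be the event that for some $(h,\varsigma,k_0)$
\begin{equation}\label{extra}
\Big(\eta^2|\mathcal K|+\sum_{k\in\mathcal K}\tilde U_k^2\Big)^{-1/2}\sum_{k\in\mathcal K}\tilde U_k>2\sqrt{\log n}.
\end{equation}

\begin{theorem}\label{smooth}
Assume (M), (D) and (L) with $e_n=o(n^{-1/2})$. There are constants $C_1,c_1>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $d_\infty\le\Delta$ and all $\gamma(h,\cdot)\in\mathcal C(s,L)$, then $\p(\tilde{\mathcal R}_n)\to0$. For such models $\mathcal R_n\cup\tilde{\mathcal R}_n$ thus has the same asymptotic size as $\mathcal R_n$.
\item[(ii)] If $\gamma(h,\cdot)\in\mathcal C(s,L)$ and $\sup_t|\gamma(h,t)|\ge\Delta+C_1\rho_n$ for some $h\le r$, then $\p(\tilde{\mathcal R}_n)\to1$.
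\item[(iii)] Let $\Delta$ be fixed. Every test of asymptotic level $\alpha$ for the models in (i) has asymptotic power at most $\alpha$ along some sequence as in (ii) with $c_1$ in place of $C_1$.
\end{enumerate}
\end{theorem}

\section{Proofs}

\subsection{Preliminaries}

Throughout, $n$ is large and $p\in(2,3]$ is the exponent in Lemma \ref{moment}. We use two standard facts. If $m$ stretches of consecutive observations are at mutual distance at least $k$, their joint law is within $m\beta(k)$ of the product of their laws in total variation \cite[Corollary 2.7]{Yu}. For independent centred variables and $1\le x\le2$, the von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_k\xi_k|^x\le2\sum_k\E|\xi_k|^x$.

Let $\Q$ be the law under which the stretches $(X_j)_{(k-1)l<j\le kl-r}$ are independent and keep their distributions. Its total variation distance from their true joint law is at most
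\[
(n/l)\beta(r)\lesssim n^{1-\theta(b+1)}(\log n)^b\to0.
\]
For $h\le r$, the variable $U_k(h,\varsigma)$ depends only on the $k$-th stretch. Probabilities involving only such lags can therefore be computed under $\Q$, up to a single error $o(1)$.

Write $\mu_{ak}=\E Y_{ak}$, $\xi_{ak}=Y_{ak}-\mu_{ak}$, $m_a=\sum_k\mu_{ak}$ and $\sigma_a^2=\sum_k\E\xi_{ak}^2$. Lemma \ref{moment} and $0\le w_a\le1$ give
\begin{equation}\label{lyap}
\sigma_a\lesssim1,\qquad \sum_k\E|\xi_{ak}|^p\lesssim W_a^{1-p/2},\qquad
|\mu_{ak}|\lesssim\sqrt{l/W_a}.
\end{equation}
For short $a,a'$ the von Bahr--Esseen inequality yields
\begin{equation}\label{lln}
\E_\Q\Big|\sum_k(\xi_{ak}\xi_{a'k}-\E\xi_{ak}\xi_{a'k})\Big|^{p/2}\lesssim(W_a\wedge W_{a'})^{1-p/2}.
\end{equation}
Hence every deterministic sequence of short indices in $\mathcal A_n$ satisfies
\begin{equation}\label{single}
S_a=m_a+O_\p(1),\qquad V_a\le\sigma_a+\Big(\sum_k\mu_{ak}^2\Big)^{1/2}+o_\p(1).
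\end{equation}

For given $h$ and $R$, at most $2R^2\cdot4x/(hR^3)$ indices have $N_a\le x$. Thus $\#\{a:N_a\le x\}\le8x(1+\log x)^2$. Grouping indices by $\lfloor\log N_a\rfloor$ gives
\begin{equation}\label{sum}
\sum_aN_a^{-1}e^{-\sqrt{\log N_a}}<\infty,\qquad
\sum_ae^{-(\lambda_a^0-x)_+^2/2}<\infty\quad(x\in\R).
\end{equation}
Given the data, $Z_a^*$ is centred normal with variance at most one. Also $\lambda_a\ge\lambda_a^0$ on $\mathcal A_n$. A union bound therefore gives a constant $C_\alpha$ with
\begin{equation}\label{crit}
-\log\log n\le\hat c_{1-\alpha}\le C_\alpha.
\end{equation}

Finally let $\mathcal H=\{a:N_a\le M_n\}$. This set has $n^{o(1)}$ elements, all short. We have $w_a(t)\ge1-2^{-1/R}\ge1/(2R)$ when $|Dt-i|\le1/2$. Consequently
\begin{equation}\label{headW}
W_a\gtrsim n/(lDR^2)\ge n^{1-\theta-o(1)}\quad\text{and}\quad
\max_k|\mu_{ak}|\le n^{-c}\qquad(a\in\mathcal H),
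\end{equation}
where the second bound uses \eqref{lyap} and $\theta<1/2$. In particular $\mathcal H\subset\mathcal A_n$.

\subsection{Proof of Theorem \ref{main}}

For $a\in\mathcal H$ put
\[
v_a^2=\eta^2+\sigma_a^2,\qquad G_a=v_a^{-1}\sum_k\xi_{ak},\qquad y_a=-m_a/v_a.
\]
Let $\Gamma$ be the covariance matrix of $(G_a)$ under $\Q$, and let $\mathcal E=\{a\in\mathcal H:y_a\le\frac12\log n\}$. Under the null hypothesis $y_a\ge0$. We use Lemmas \ref{tail} and \ref{head}, which follow the proof.

\begin{proof}[Proof of (i)]
Let $M=\max_{a\in\mathcal E}(G_a-\lambda_a)$, and work on the intersection of the events in the two lemmas. There, $Z_a-\lambda_a\le-\log\log n$ for all $a\notin\mathcal E$. By \eqref{crit}, rejection implies $\mathcal E\ne\emptyset$ and
\[
M>\hat c_{1-\alpha}+\eta/2.
\]
Suppose $\mathcal E\neq\emptyset$ and let $H(x)=\p(M>x)$. Apply Lemma \ref{gauss} with $\delta=\eta/2$ to $(G_a)_{a\in\mathcal E}$ under $\Q$ and to the conditional law of $(Z_a^*)_{a\in\mathcal E}$. The dimension is $n^{o(1)}$. The moment and covariance errors are $O(n^{-c})$ by \eqref{lyap}, \eqref{headW} and Lemma \ref{head}. Since $\mathcal E\subset\hat{\mathcal E}$, we obtain
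\[
H(x+\eta/2)\le\p^*(T_n^*>x)+o(1)\quad\text{for all }x,
\]
with a deterministic error that does not depend on $x$.

Fix $\epsilon\in(0,1-\alpha)$ and let $x_n=\min\{x:H(x)\le\alpha+\epsilon\}$. Taking $x=\hat c_{1-\alpha}$ shows that $\hat c_{1-\alpha}+\eta/2\ge x_n$. Hence $\p(\mathcal R_n)\le H(x_n)+o(1)\le\alpha+\epsilon+o(1)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\mathcal E_0$ be the set of indices for which $\varsigma\gamma(h,t)=\Delta$ at all $t\in[0,1]$ with $w_a(t)>0$. By assumption it contains some $a_0$.

Fix $a\in\mathcal E_0$. All but at most one of the blocks with positive weight lie in the support of $w_a$, and for these $|\E U_k|\le2\sqrt le_n$. By the Cauchy--Schwarz inequality and \eqref{headW}, $|m_a|\le2\sqrt ne_n+n^{-c}\to0$. The variance condition then gives $y_a\to0$ and $\Gamma_{aa}\to1$.

For fixed $a\notin\mathcal E_0$, Riemann approximation and continuity give
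\[
\frac{m_a}{\sqrt n}\to\frac{\int_0^1w_a(t)(\varsigma\gamma(h,t)-\Delta)\,dt}{(\int_0^1w_a(t)^2dt)^{1/2}}<0.
\]
So $y_a\gtrsim\sqrt n$, and $a\notin\hat{\mathcal E}$ with high probability by Lemma \ref{head}(b).

Fix $\epsilon\in(0,\alpha)$ and $B\ge N_{a_0}$. Let $F=\{a\in\mathcal E_0:N_a\le B\}$ and $\zeta\sim N(0,\Gamma)$. The variable $\max_{a\in F}(\zeta_a-\lambda_a)$ has a density bounded by $|F|$. Let $x_n$ be the value that it exceeds with probability $\alpha-\epsilon$. Considering $a_0$ alone shows that $x_n\ge-C_0$ with $C_0$ independent of $B$. By \eqref{sum} we can choose $B$ such that $\sum_{N_a>B}\exp(-(\lambda_a^0-C_0)_+^2/2)<\epsilon/2$.

On the finite set $F$ the bootstrap covariance is $\Gamma+o_\p(1)$, and with high probability no other index with $N_a\le B$ belongs to $\hat{\mathcal E}$. Therefore $\p^*(T_n^*>x_n)\le\alpha-\epsilon/2+o_\p(1)$, and $\hat c_{1-\alpha}\le x_n$ with high probability. On the other hand, $\hat T_{n,\Delta}\ge\max_{a\in F}(G_a-\lambda_a)-o_\p(1)$. Lemma \ref{gauss} and the density bound give $\liminf\p(\mathcal R_n)\ge\alpha-\epsilon$. Together with (i) this proves the claim.
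\end{proof}

\begin{proof}[Proof of (iii)]
Choose a fixed index $a$ with the given lag and sign whose weight function is supported in the interior of $I$. Then $0\le\mu_{ak}\le1$ for all $k$, and
\[
m_a\gtrsim\sqrt n\Big(\inf_{t\in I}\varsigma\gamma(h,t)-\Delta-2e_n\Big)\to\infty.
\]
By \eqref{single}, $S_a=m_a+O_\p(1)$ and $V_a\le O_\p(1)+\sqrt{m_a}$. Thus $Z_a\to\infty$ in probability, and \eqref{crit} finishes the proof.
\end{proof}

\begin{Lemma}\label{tail}
Under $H_0(\Delta)$, with high probability $Z_a\le\lambda_a-\log\log n$ for all $a\in\mathcal A_n\setminus\mathcal H$.
\end{Lemma}

\begin{proof}
By (M), $\max_j|X_j|\le n^{1/4}$ with high probability, and then all $V_a\le n$. We apply Lemma \ref{self} with $v=n$ and $x\lesssim\sqrt{\log n}$. By \eqref{lyap} and $W_a\ge M_n$, the term $\Lambda(x/\eta)^p$ in that lemma is uniformly $o(1)$.

\emph{Short indices.} For $a\notin\mathcal H$ we have $(\log N_a)^{1/4}\ge(\log n)^{1/8}$. Hence $\lambda_a-\log\log n\ge x_a:=\sqrt{2\log N_a}+1$. Summing over the short indices in $\mathcal A_n\setminus\mathcal H$ and using \eqref{sum},
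\begin{align*}
\sum_a\Q(Z_a>x_a,\ V_a\le n)
&\lesssim(\log n)^{3/2}\sum_{N_a>M_n}N_a^{-1}e^{-\sqrt{2\log N_a}}\\
&\lesssim(\log n)^{3/2}e^{-(\sqrt2-1)(\log n)^{1/4}}\to0.
\end{align*}

\emph{Long indices.} Here different block sums can share observations. We show that four decouplings suffice for all lags. Call $\{(k-1)l+1,\dots,kl\}\cap[1,n]$ the $k$-th \emph{cell}. For $e\in\{0,1,2,3\}$ delete the cells with $k\equiv e\pmod4$. The remaining cells form \emph{runs} of at most three consecutive cells. Let $\Q_e$ make the runs independent, keeping their laws, and set the deleted variables to zero. On the runs, $\Q_e$ and $\p$ differ by $O((n/l)\beta(l))=o(1)$ in total variation. Under $\Q_e$ the series is centred and satisfies (M). It also satisfies (D), because at most one run meets both the past and the future. So Lemma \ref{moment} applies under $\Q_e$.

Let $z=\lfloor h/l\rfloor$. In $U_k(h,\varsigma)$ the factors $X_j$ lie in cell $k$, and the factors $X_{j+h}$ lie in cells $k+z$ and $k+z+1$. For each residue class of $k$ modulo 4 choose $e\not\equiv k,k+z,k+z+1$. If cell $k$ lies in run number $\iota$, the other two cells lie in run number $\iota+d$, where $d\ge0$ is constant on the residue class. Different $k$ in the class give different $\iota$.

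If $d=0$, the $U_k$ in the class are independent under $\Q_e$ and keep their non-positive means. If $d\ge1$, split the class according to the parity of $\lfloor\iota/d\rfloor$. In each part the pairs $\{\iota,\iota+d\}$ are disjoint, so the $U_k$ are independent under $\Q_e$. Their means are again non-positive, since now $\E_{\Q_e}X_jX_{j+h}=0$.

We have split the summands of $S_a$ into at most eight classes. For each class let $S'$ be its sum, and let $V'^2$ be $\eta^2/8$ plus its sum of squares. The $V'$ add up to at most $\sqrt8V_a$. Thus $Z_a>\lambda_a-\log\log n$ forces $S'>xV'$ in some class, where $x=(6\sqrt{\log n}-\log\log n)/\sqrt8$. Lemma \ref{self} gives $\Q_e(S'>xV',V'\le n)\le n^{-9/4+o(1)}$, whereas $|\mathcal A_n|\le n^{2+o(1)}$. For each $e$, take the union over all indices and classes assigned to $e$, and then pass from $\Q_e$ to $\p$. Each of the four unions has probability $o(1)$.
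\end{proof}

\begin{Lemma}\label{head}
Under $H_0(\Delta)$ the following hold with high probability.
\begin{enumerate}
\item[(a)] $\mathcal E\subset\hat{\mathcal E}$, and for all $a,a'\in\mathcal E$ we have $|Z_a-G_a+y_a|\le n^{-c}$ and $|\E^*Z_a^*Z_{a'}^*-\Gamma_{aa'}|\le n^{-c}$.
\item[(b)] $Z_a\le-\sqrt{y_a}/4$ for all $a\in\mathcal H\setminus\mathcal E$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Recall that $|\mathcal H|=n^{o(1)}$ and $v_a\ge\eta$. With high probability,
\[
\max_{a\in\mathcal H}|G_a|\le\sqrt{\log n},\qquad
\max_{a,a'\in\mathcal H}\Big|\sum_k\frac{\xi_{ak}\xi_{a'k}}{v_av_{a'}}-\Gamma_{aa'}\Big|\le n^{-c}.
\]
The first bound follows from Lemma \ref{gauss} with $\delta=1$, applied to $\pm G_a$, and a Gaussian union bound. The second follows from \eqref{lln}, \eqref{headW} and Markov's inequality. Since all $\mu_{ak}\le0$, \eqref{headW} also gives
\[
\sum_k\mu_{ak}^2/v_a^2\le\max_k|\mu_{ak}|\,y_a/v_a\le n^{-c}y_a.
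\]
For $a,a'\in\mathcal E$ the Cauchy--Schwarz inequality now yields $\sum_kY_{ak}Y_{a'k}/(v_av_{a'})=\Gamma_{aa'}+O(n^{-c})$. In particular $V_a/v_a=1+O(n^{-c})$. As $S_a/v_a=G_a-y_a$, this proves (a). For $a\in\mathcal H\setminus\mathcal E$ we have $S_a/v_a\le-y_a/2$ and $V_a^2/v_a^2\le3+y_a\le4y_a$, which proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
Since $\|\psi_s\|_2^2=4s^2/((s+1)(2s+1))$, the definition of $\varepsilon_n^*$ is equivalent to
\begin{equation}\label{energy}
n(\varepsilon_n^*)^2(\varepsilon_n^*/L)^{1/s}\|\psi_s\|_2^2=\sigma^2\ell_n^2,\qquad
\ell_n=\sqrt{2\log n/(2s+1)}.
\end{equation}
Put $\varepsilon_0=\max\{\varepsilon_n^*,n^{-s\vartheta}\}$, $g=(\varepsilon_0/L)^{1/s}$ and $K=ng/l$. Then $g\le n^{-c}$ and $2\log(1/g)\le(1+o(1))\ell_n^2$. Moreover $K\ge n^c$, because $\vartheta<1-\theta$.

Define an index $a$ with the lag and sign of the peak by
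\[
Dg\in[\log n,2\log n),\qquad R=\lceil Dg\rceil,\qquad i=\lfloor Dt_n\rfloor,\qquad u=\lceil sR\rceil.
\]
The function $x\mapsto w_a(t_n+gx)$ vanishes outside $[-2,2]$ and converges uniformly to $\psi_s$. Hence $W_a=(1+o(1))K\|\psi_s\|_2^2$. Also $N_a=n^{o(1)}/g$. So $a$ is a short element of $\mathcal A_n$ with $\lambda_a\le(1+o(1))\ell_n$ and $\sigma_a\le\sigma+o(1)$.

Let $\varepsilon=f(t_n)-\Delta\ge(1+\delta)\varepsilon_0$ and $x_k=(kl/n-t_n)/g$. For $|x_k|\le2$ and $j\in I_k$, \eqref{peak} gives $|f(j/n)-f(t_n)|\le\varepsilon_0(|x_k|+1/K)^s$. As $e_n=o(\varepsilon)$, we obtain uniformly in these $k$
\[
\E U_k\ge\sqrt l\,\varepsilon\,(1-|x_k|^s-o(1)),\qquad |\E U_k|\lesssim\sqrt l\,\varepsilon.
\]
With $y=\varepsilon\sqrt{ng}\,\|\psi_s\|_2$, Riemann approximation gives $m_a\ge(1-o(1))y$. Also $\sum_k\mu_{ak}^2\lesssim l\varepsilon^2\lesssim y^2/K$. By \eqref{energy}, $y\ge(1+\delta)\sigma\ell_n$. Now \eqref{single} yields
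\[
Z_a\ge\frac{(1-o_\p(1))\,y}{\sigma+Cy/\sqrt K}\ge(1+\delta-o_\p(1))\ell_n,
\]
because the fraction increases in $y$ and $\ell_n/\sqrt K\to0$. Thus $Z_a-\lambda_a\to\infty$ in probability, and \eqref{crit} proves the first claim. For the second, choose $\vartheta\in(1/(2s+1),1-\theta)$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We use a Markov chain whose lag-one products are independent. Let $\tau^4=\sigma^2+\Delta^2$ and fix $\varrho\in(\Delta/\tau^2,1)$. Given $f:\R\to[-\varrho\tau^2,\varrho\tau^2]$, take independent signs $\chi_j$ with $\E\chi_0=0$ and $\E\chi_j=f(j/n)/\tau^2$ for $j\ge1$. Let $P_f$ be the law of
\[
X_j=\tau\chi_0\chi_1\cdots\chi_{j-1},\qquad 1\le j\le n.
\]
This is a centred two-state Markov chain with $\beta(k)\le\varrho^k$. It satisfies (L) with $e_n=0$ and
\[
\gamma(h,t)=\tau^2\prod_{i=0}^{h-1}\frac{f(t+i/n)}{\tau^2}.
\]
Thus $\gamma(1,\cdot)=f$, and $|\gamma(h,t)|\le\varrho\sup|f|$ for $h\ge2$. The products $X_jX_{j+1}=\tau^2\chi_j$ are independent, with variance $\sigma^2+o(1)$ if $f\to\Delta$ uniformly. The constant function $\Delta$ gives a stationary null model $P_\Delta$. For $f=\Delta+\varphi$,
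\begin{equation}\label{lr}
\frac{dP_f}{dP_\Delta}=\prod_{j=1}^{n-1}(1+z_j),\qquad
z_j=\varphi(j/n)\frac{\tau^2\chi_j-\Delta}{\sigma^2}.
\end{equation}
Under $P_\Delta$ the $z_j$ are independent and centred, with variances $\varphi(j/n)^2/\sigma^2$.

\begin{proof}
(i) The second moment of \eqref{lr} is $(1+\varepsilon_n^2/\sigma^2)^{n-1}\to1$, so the total variation distance to $P_\Delta$ tends to zero.

For the other parts, given $g\to0$, choose $N\simeq1/g$ points $t_i\in[1/4,3/4]$ at mutual distance at least $2g$. Put $\varepsilon=Lg^s$ and $\varphi_i(t)=\varepsilon\psi_s((t-t_i)/g)$.

(ii) Choose $g$ such that $\varepsilon=(1-\delta)\varepsilon_n^*$. Each $P_{\Delta+\varphi_i}$ has a peak of the required type and height. By \eqref{energy} and $2\log N=(1+o(1))\ell_n^2$,
\[
\sum_j\varphi_i(j/n)^2=(1+o(1))(1-\delta)^{2+1/s}\,2\sigma^2\log N.
\]
By Lemma \ref{mixture} below, the average power over $i$ is at most $\alpha+o(1)$. Choose the $i$ with the least power.

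(iii) We construct a mixture of alternatives that is itself a null model. Choose $m\to\infty$ with $m=o(n^{1/(b+1)})$ such that $g=m/(2n)$ gives $\varepsilon\ge2\varepsilon_n$. Let $\omega_1,\dots,\omega_N$ be independent Bernoulli variables with success probability $\pi=m^{-b}$, and put
\[
f_\omega=\Delta-\pi\varepsilon+\sum_i\omega_i\varphi_i,\qquad \bar P=\E_\omega P_{f_\omega}.
\]
For $\omega\ne0$, the model $P_{f_\omega}$ has a peak of type $(s,L,\sigma)$ and height $(1-\pi)\varepsilon\ge\varepsilon_n$. Since $N\pi\simeq nm^{-b-1}\to\infty$, we have $\omega\ne0$ with high probability.

The law $\bar P$ is centred and satisfies (M). It satisfies (L) with the average over $\omega$ of the functions $\gamma$. At lag one this average lies in $[\Delta-\pi\varepsilon,\Delta]$. At higher lags its absolute value is at most $\varrho(\Delta+\varepsilon)\le\Delta$. So $H_0(\Delta)$ holds.

To check (D), let $P_\omega^-$ and $P_\omega^+$ be the laws of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ under $P_{f_\omega}$. The joint law is within $\varrho^k$ of $P_\omega^-\otimes P_\omega^+$. The first factor depends only on the values $f_\omega(i/n)$ with $i<j$. The second depends only on those with $i\ge j+k$, because $X_{j+k}/\tau$ is a fair sign. Thus at most one coordinate of $\omega$ affects both factors, and none does if $k\ge m$. Setting that coordinate to zero makes the factors independent as functions of $\omega$. It changes the average of their product, and the average of each factor, by at most $\pi$ in total variation. Hence under $\bar P$
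\[
\beta(k)\le\varrho^k+3m^{-b}\mathbf 1\{k<m\}\lesssim k^{-b}.
\]
It follows that $\E_{\bar P}\phi_n\le\alpha+o(1)$. So the power is at most $\alpha+o(1)$ for some $\omega\ne0$.
\end{proof}

The next lemma is a version of the usual many-bumps argument; compare \cite{LT,DS}.

\begin{Lemma}\label{mixture}
Let $\Delta\ge0$ and $N\to\infty$. Suppose that the sets $\{\varphi_i\ne0\}$, $i\le N$, are disjoint, that $\max_i\sup|\varphi_i|\to0$, and that $\max_i\sum_j\varphi_i(j/n)^2\le2c_0\sigma^2\log N$ for a fixed $c_0<1$. Then the total variation distance between $N^{-1}\sum_iP_{\Delta+\varphi_i}$ and $P_\Delta$ tends to zero.
\end{Lemma}

\begin{proof}
Under $P_\Delta$ the likelihood ratios $\mathcal L_i$ in \eqref{lr} are independent with mean one. Choose $x\in(0,1)$ with $(1+x)c_0<1$. The $z_j$ are uniformly $o(1)$, so $\E(1+z_j)^{1+x}=1+\frac12x(1+x)(1+o(1))\E z_j^2$. Hence $\E\mathcal L_i^{1+x}\le N^{x(1+x)c_0+o(1)}$. By the von Bahr--Esseen inequality,
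\[
\E\Big|N^{-1}\sum_i\mathcal L_i-1\Big|^{1+x}\lesssim N^{-x+x(1+x)c_0+o(1)}\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{smooth}}

\begin{proof}
We have $|\mathcal K|\simeq K\ge n^{1/6}$ and $K=o(n/l)$, so all blocks used in $\tilde U_k$ exist. The numbers $ik$ with $1\le i\le J$ and $k\in\mathcal K$ are distinct, since $(i+1)(1-1/J)\ge i$ for $i<J$. For given $(h,\varsigma,k_0)$ the $\tilde U_k$ are therefore independent under $\Q$. Their centred $p$-th moments are bounded by Lemma \ref{moment}.

Suppose $f=\varsigma\gamma(h,\cdot)\in\mathcal C(s,L)$, and let $F(k)=l^{-1/2}\sum_{j\in I_k}(f(j/n)-\Delta)$. Then $|\E U_k-F(k)|\le2\sqrt le_n=o(\sqrt l\rho_n)$. A $J$-th difference of $f$ with step $x$ is a $(J-1)$-fold integral of increments of $f^{(J-1)}$, and so is bounded by $L|x|^s$. As $(Kl/n)^s=(1+o(1))\rho_n$, we obtain
\begin{equation}\label{extrap}
F(k_0)-4L\sqrt l\rho_n\le\E\tilde U_k\le F(k_0).
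\end{equation}

(i) Here $F(k_0)\le0$. Apply Lemma \ref{self} under $\Q$ to the variables $\tilde U_k/\sqrt{|\mathcal K|}$, with $x=2\sqrt{\log n}$ and $v=n$, as in Lemma \ref{tail}. Each of the at most $n$ triples $(h,\varsigma,k_0)$ contributes at most $n^{-2+o(1)}$.

(ii) Choose $\varsigma$ such that $\varepsilon=\max f-\Delta\ge C_1\rho_n$, and choose $k_0$ such that $I_{k_0}/n$ lies within $3l/n$ of a maximizer. Since $s\ge1$ and $|f|\le A$, the Lipschitz constant of $f$ is bounded. As $l/n=o(\rho_n)$, we have $F(k_0)=(1+o(1))\sqrt l\varepsilon$. For $C_1\ge10L$, \eqref{extrap} gives $\frac12\sqrt l\varepsilon\le\E\tilde U_k\le2\sqrt l\varepsilon$.

Let $y=\varepsilon\sqrt{l|\mathcal K|}\ge cC_1\sqrt{\log n}$. The argument for \eqref{single} shows that, with high probability, the left side of \eqref{extra} is at least
\[
\frac{y/3}{C+2y/\sqrt{|\mathcal K|}},
\]
where $c$ and $C$ do not depend on $C_1$. This exceeds $2\sqrt{\log n}$ when $C_1$ is large.

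(iii) Take a smooth $\varphi\in\mathcal C(s,1)$ supported in $[-1,1]$ with $\varphi(0)>0$. Let $g=c\rho_n^{1/s}$ and $\varphi_i(t)=Lg^s\varphi((t-t_i)/g)$, with $t_i$ as in the proof of Theorem \ref{lower}. Then $\Delta+\varphi_i\in\mathcal C(s,L)$ and $\sum_j\varphi_i(j/n)^2\lesssim c^{2s+1}\log n$. For small $c$, Lemma \ref{mixture} applies with $\sigma=1$. Since $P_\Delta$ is stationary, it is one of the models in (i). The claim follows with $c_1=Lc^s\varphi(0)$.
\end{proof}

\section{Moment Bounds, Self-Normalization and Gaussian Approximation}

\subsection{Mixing Data}

\begin{Lemma}\label{moment}
Let $X_1,\dots,X_n$ be centred and satisfy (M) and (D). There are $p\in(2,3]$ and $C$, depending only on $A,q,b$, such that for all $h\ge1$ and all real $c_j$
\[
\Big\|\sum_{j\le n-h}c_j(X_jX_{j+h}-\E X_jX_{j+h})\Big\|_p\le C\Big(\sum_jc_j^2\Big)^{1/2}.
\]
\end{Lemma}

\begin{proof}
We use two published inequalities. By \cite[Proposition 4]{DD}, centred variables $\xi_j$ with natural filtration $\mathcal M_j$ satisfy, for $p\ge2$,
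\[
\Big\|\sum_j\xi_j\Big\|_p^2\le2p\sum_j\sum_{k\ge j}\|\xi_j\E(\xi_k|\mathcal M_j)\|_{p/2}.
\]
By \cite[Lemma 2.1]{McL}, a centred $\mathcal F_{j+d}^n$-measurable variable $\xi$ satisfies
\[
\|\E(\xi|\mathcal F_1^j)\|_u\le6\beta(d)^{1/u-1/v}\|\xi\|_v\qquad(1\le u\le v).
\]

By (D) we can choose $p\in(2,3]$ such that $\kappa=2/p-4/q$ satisfies $b\kappa>1$. Let $1/u=2/p-2/q$ and $\epsilon_j=X_jX_{j+h}-\E X_jX_{j+h}$. We claim that, uniformly in $h$,
\begin{equation}\label{proj}
\|\E(\epsilon_k|\mathcal F_1^{j+h})\|_u\lesssim d^{-b\kappa},\qquad d=k-j\ge1.
\end{equation}
If $d>2h$, apply the second inequality to $\epsilon_k$ with $v=q/2$ and gap $d-h\ge d/2$. If $d\le2h$, let $d'=\min\{d,h\}\ge d/2$ and $\mathcal G=\mathcal F_1^{k+h-d'}$. Then $\mathcal G$ contains $\mathcal F_1^{j+h}$, and $X_k$ is $\mathcal G$-measurable. With $1/u'=1/u-1/q$,
\[
\|\E(\epsilon_k|\mathcal G)\|_u\le2\|X_k\|_q\|\E(X_{k+h}|\mathcal G)\|_{u'}\lesssim\beta(d')^\kappa.
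\]
This proves \eqref{proj}.

Now apply the first inequality to $\xi_j=c_j\epsilon_j$, for which $\mathcal M_j\subset\mathcal F_1^{j+h}$. By H\"older's inequality and \eqref{proj}, its right side is at most $C\sum_{d\ge0}(1+d)^{-b\kappa}\sum_j|c_jc_{j+d}|\lesssim\sum_jc_j^2$.
\end{proof}

\subsection{Independent Data}

The next bound combines an exponential moment calculation in the spirit of \cite{JSW} with the method of mixtures \cite{PKL}. The means may be arbitrarily negative and arbitrarily irregular. This is why the level of our test requires no smoothness.

\begin{Lemma}\label{self}
Let $Y_1,\dots,Y_K$ be independent with $\E Y_k\le0$ and $\sum_k\E|Y_k-\E Y_k|^p\le\Lambda$, where $2<p\le3$. For $\eta>0$ put $S=\sum_kY_k$ and $V^2=\eta^2+\sum_kY_k^2$. Then, for $x\ge1$ and $v\ge\eta$,
\[
\p(S>xV,\ V\le v)\le4x\log(2v/\eta)\exp\big(-x^2/2+C\Lambda(x/\eta)^p\big),
\]
where $C$ is an absolute constant.
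\end{Lemma}

\begin{proof}
The function $g(y)=e^{y-y^2/2}$ has bounded second and third derivatives. Its second order Taylor remainder at increment $y$ is therefore at most $C\min\{y^2,|y|^3\}\le C|y|^p$. Let $\mu\le0$, let $\xi$ be centred, and put $z=\mu^2/2-\mu\ge0$. Then $g(\mu)=e^{-z}$ and $g''(\mu)=2ze^{-z}$. If $\E\xi^2\le1$, we get
\[
\E g(\mu+\xi)\le e^{-z}(1+z\E\xi^2)+C\E|\xi|^p\le1+C\E|\xi|^p.
\]
If $\E\xi^2>1$, the final bound holds because $g\le2$. By independence,
\begin{equation}\label{mgf}
\E\exp(tS-t^2V^2/2)\le\exp(Ct^p\Lambda)\qquad(t>0).
\end{equation}
On the event in the lemma, the interval $[x/V,(x+1)/V]$ lies in $[x/v,2x/\eta]$. It has $dt/t$-measure $\log(1+1/x)\ge1/(2x)$, and on it
\[
tS-t^2V^2/2\ge x^2/2-(x-tV)^2/2\ge(x^2-1)/2.
\]
Integrate \eqref{mgf} over $[x/v,2x/\eta]$ with respect to $dt/t$ and apply Markov's inequality.
\end{proof}

The last lemma is a standard application of Lindeberg's method. It allows singular covariance matrices.

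\begin{Lemma}\label{gauss}
Let $G=\sum_k\xi_k$ be a sum of independent centred vectors in $\R^d$. Suppose that $G$ has covariance matrix $\Sigma$ and that $\max_a\sum_k\E|\xi_{ak}|^p\le\Lambda$, where $2<p\le3$. Let $\zeta\sim N(0,\Sigma')$. For all $y\in\R^d$ and $\delta\in(0,1]$,
\[
\p\big(\max_a(G_a-y_a)>\delta\big)\le\p\big(\max_a(\zeta_a-y_a)>0\big)
+\frac{Cd^4}{\delta^3}\Big(\Lambda+\max_{a,a'}|\Sigma_{aa'}-\Sigma'_{aa'}|\Big).
\]
The same holds with $G$ and $\zeta$ interchanged.
\end{Lemma}

\begin{proof}
Take a smooth $\varphi:\R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. The function $F(x)=1-\prod_a\varphi((x_a-y_a)/\delta)$ lies between the indicators of $\{\max_a(x_a-y_a)>\delta\}$ and $\{\max_a(x_a-y_a)>0\}$. Its partial derivatives of orders two and three are $O(\delta^{-3})$. Hence its second order Taylor remainder at increment $z$ is at most $Cd^3\delta^{-3}\sum_a|z_a|^p$.

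Replace the $\xi_k$ one at a time by independent centred Gaussian vectors with the same covariances. Their coordinatewise $p$-th moments are at most a constant times those of the $\xi_k$. The terms of order at most two cancel, so $\E F$ changes by at most $Cd^4\delta^{-3}\Lambda$ in total. Finally, Gaussian integration by parts along the interpolation between $N(0,\Sigma)$ and $N(0,\Sigma')$ bounds the remaining difference by $\frac12\sum_{a,a'}|\Sigma_{aa'}-\Sigma'_{aa'}|\sup|\partial_a\partial_{a'}F|$.
\end{proof}

\end{document}
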